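# Universality and undecidability in the convexification of Lagrangian functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrangian function of a nonconvex problem can often be made convex near a minimizer by composing the objective and each constraint with an increasing function. We study whether such a transformation can be recognized and found. For one-parameter affine families of quadratically constrained quadratic programs (QCQPs), the sets of parameters at which some $C^2$ transformation convexifies the Lagrangian on a given cube are exactly the analytic (Suslin) subsets of $[0,1]$. In particular, they need not be Borel. There is a rational QCQP that can be convexified on the cube, but only by noncomputable transformations. It is undecidable whether a rational QCQP can be convexified on some neighborhood of its minimizer by a $C^\infty$ transformation. These constructions use degenerate minimizers. At nondegenerate minimizers, convexifiability on a given cube is still undecidable, already for convex polynomial objectives in seven variables with three fixed quadratic constraints.

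**Keywords** Nonconvex optimization · Convexification · Saddle point · Analytic set · Undecidability

## 1 Introduction

This paper concerns the nonconvex program

$$(P):\quad \min f_0(x)\quad\text{s.t. } f_i(x)\le b_i,\ i=1,\dots,m,\quad x\in X\subseteq\mathbb R^n,$$

with $C^2$ data, and its Lagrangian function

$$L(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_i[f_i(x)-b_i],\qquad\lambda\ge0 .$$

Local duality theory asks two things of $L$ at a minimizer $x^*$: a saddle point, and convexity in $x$ near $x^*$. Both depend on how the problem is written. Replacing $f_i$ and $b_i$ by $\psi_i(f_i)$ and $\psi_i(b_i)$, with $\psi_i$ increasing, changes $L$ but not the solutions.

Li [1] used this freedom, with $\psi_i(y)=y^p$, to create saddle points. Xu [2] weakened his assumptions, and Li and Sun [3] obtained local convexity. Li, Wang, Liang and Pardalos [4] proved both properties, under a second-order sufficient condition, for a general class of transformations in which $\psi_i''/\psi_i'$ is large for the constraints. Later variants are surveyed in [5]. For augmented Lagrangians, saddle points are characterized in [6, 7] and local convexity in [8]. Criteria for a single function to have a convex increasing transform go back to Fenchel [9] and Kannai [10]. Testing the convexity of a given polynomial or signomial is NP-hard [11–13], although for polynomials it is decidable [14].

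The conclusions of [4] pose two problems: how to select a suitable transformation for a given program, and how large its parameter must be. Behind both lies the question of which programs can be convexified at all. We show that these questions have no general solution. Let $X$ be a cube centered at $x^*$.

1. **There is no Borel criterion.** Every analytic subset of $[0,1]$ is the set of parameters at which some affine family of QCQPs can be convexified on $X$ by $C^2$ transformations. For rational QCQPs of a suitable fixed size the property is $\Sigma^1_1$-complete, and some rational QCQP admits only noncomputable convexifications on $X$. With a nonpolynomial $C^2$ objective, every analytic set also arises for convexification on an unspecified neighborhood (Theorem 4.1 and its corollaries).

2. **Local convexification by smooth transformations is undecidable** for rational QCQPs (Theorem 5.1). With affine constraints and a polynomial objective it is decidable.

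3. **Nondegeneracy does not help on a prescribed neighborhood.** For polynomial programs satisfying linear independence, strict complementarity and second-order sufficiency, the largest radius of convexification cannot be approximated by an algorithm within any constant factor. The size of $\psi_i''/\psi_i'$ needed on $X$ has no computable bound (Theorem 6.1 and Corollary 6.1).

By contrast, the existence of a transformation that creates a saddle point is a semialgebraic property of polynomial data (Proposition 2.1).

The main new step is Theorem 3.1, which turns a system of linear functional equations into the convexification problem of a QCQP. We combine it with classical ideas. The use of an oscillating function to detect integers is due to Richardson [15]; here its zeros are forced by quadratic data. We also use Matiyasevich's theorem [16] and Minsky's counter machines [17]. Undecidability through Taylor coefficients appears for differential equations in [18], and one-dimensional piecewise maps were used to simulate counter machines in [19].

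Section 2 fixes the class of transformations, and Sect. 3 proves the realization theorem. Sections 4–6 establish the three results in order. Section 7 gives examples, and Sect. 8 concludes.

## 2 The class of transformations

From now on $X=[-1,1]^n$ and $x^*=0$. Inactive constraints have zero multipliers and additive constants play no role, so we assume $b=0$ and $f_i(0)=0$ for $i=0,\dots,m$.

A *transformation* is a tuple $\psi=(\psi_0,\dots,\psi_m)$, where $\psi_i$ is $C^2$ on an open interval containing $f_i(X)$, $\psi_i(0)=0$ and $\psi_i'>0$. The transformed problem has the Lagrangian function

$$L_\psi(x,\mu)=\psi_0(f_0(x))+\sum_{i=1}^m\mu_i\psi_i(f_i(x)).$$

For $0<\delta\le1$ and $\mu\ge 0$, the pair $(0,\mu)$ is a saddle point on $\delta X$ exactly when $L_\psi(\cdot,\mu)\ge0$ there.

**Definition 2.1** *A transformation $\psi$ convexifies $(P)$ on $\delta X$ if there is a $\mu\ge0$ such that $\nabla_xL_\psi(0,\mu)=0$ and $L_\psi(\cdot,\mu)$ is convex on $\delta X$. It convexifies $(P)$ locally if this holds for some $\delta>0$.*

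We record two elementary cases for comparison.

**Proposition 2.1** *For polynomial problems of given size and degree, each of the following properties is semialgebraic in the coefficients, and is decidable for rational data:*

*(i) some transformation yields a saddle point $(0,\mu)$ on $X$ (or on some $\delta X$);*

*(ii) the constraints are affine and $(P)$ is locally convexifiable.*

*Proof* (i) Normalize $\psi_i'(0)=1$. Let $\chi_p(y)=y+py^2$ for $y\ge0$ and $\chi_p(y)=y/(1-py)$ for $y\le0$. This function is $C^2$ with positive derivative. Both $(\psi_i(y)-y)/y^2$ and $1/\psi_i(y)-1/y$ are bounded on $f_i(X)\setminus\{0\}$, so $\psi_i\le\chi_p$ on $f_i(X)$ for large $p$. It therefore suffices to consider $\psi_i=\chi_p$, and Tarski's theorem [14] applies.

(ii) Divide the Hessian of $L_\psi$ by $\psi_0'(f_0)$. Local convexity gives a KKT multiplier $\lambda$ and a $p>0$ such that

$$\nabla^2f_0+p\nabla f_0\nabla f_0^T+p\sum_{\lambda_i>0}\nabla f_i\nabla f_i^T\succeq0\quad\text{near }0 .$$

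Conversely, under this condition $\psi_i(y)=e^{qy}-1$ and $\mu=\lambda$ convexify $(P)$ locally for large $q$. Tarski's theorem applies again. □

## 3 Realization of functional equations

Let $V=[-1,1]^d$, and let $g=(g_1,\dots,g_d)$ be unknown functions of one variable. A *rule* consists of

- a polynomial map $\Pi$ on $\mathbb R^d$;
- an index set $I\subseteq\{1,\dots,d\}$;
- polynomials $a_0,\dots,a_d$ with $a_0(0)=0$;
- a $C^2$ function $\gamma\ge0$.

The polynomials have rational coefficients, except that the coefficients of $\Pi$ may be rational affine functions of a parameter $\theta\in[0,1]^k$. Unless stated otherwise, $I=\emptyset$ and $\gamma=0$. Put

$$E(v)=a_0(v)+\sum_{i=1}^da_i(v)g_i(v_i),\qquad G(v)=|\Pi(v)|^2+\sum_{i\in I}g_i(v_i)+\gamma(v).$$

**Definition 3.1** *The tuple $g$ obeys a rule on $\delta V$ if $E(v)=0$ at every $v\in\delta V$ at which each term of $G$ vanishes. It is a $C$-solution of a system of rules if $g_i\in C^1[-2,2]$, $g_i(0)=0$ and $|g_i'|\le1/4$ for all $i$, and $E^2\le CG$ on $V$ for every rule.*

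**Theorem 3.1** *For every finite system of rules and every integer $C\ge1$ there is a problem $(P)$ with quadratic constraints and the following properties.*

*(a) The origin is the unique global minimizer and satisfies the Mangasarian–Fromovitz condition. Some polynomial transformation yields a saddle point on $X$ with positive multipliers.*

*(b) If $g$ is a $C$-solution, then $(P)$ is convexified on $X$ by a transformation with $\psi_i(y)=y+\int_0^yg_i$ for $1\le i\le d$, whose other components are polynomials.*

*(c) If $\psi$ convexifies $(P)$ on $\delta X$, then the functions $g_i=\psi_i'/\psi_i'(0)-1$, $1\le i\le d$, obey all the rules on $\delta V$.*

*The objective does not depend on $\theta$, and the coefficients of the constraints are rational affine functions of $\theta$. If $\gamma=0$ in every rule, the objective is a convex rational quadratic, and $(P)$ can be computed from the system and $C$.*

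*Proof* Index the rules by $j$, and let $\Delta$ bound the degrees of their polynomials. For each $j$ introduce variables $w_j$ and $z_{j\alpha}$, where $\alpha\in\mathbb N^d$, $\mathbb N=\{0,1,\dots\}$ and $|\alpha|\le\Delta$. Let $z$ be the vector of all these variables, including the $w_j$. For a polynomial $a=\sum a_\alpha v^\alpha$ write $[a]_j=\sum a_\alpha z_{j\alpha}$. Define quadratic forms

$$Q_i(z)=\sum_jw_j[a_{ji}]_j+\sum_{j:\,i\in I_j}z_{j0}^2\quad(1\le i\le d),\qquad Q_{d+1}(z)=\sum_jw_j[a_{j0}]_j-\sum_{i=1}^dQ_i(z).$$

Let $\mathcal F_1$ list, for every $j$, the polynomials

$$w_j,\qquad[\Pi_{jl}]_j\ \text{ for each component }\Pi_{jl}\text{ of }\Pi_j,\qquad z_{j,\alpha+e_i}-v_iz_{j\alpha}\quad(|\alpha|<\Delta,\ 1\le i\le d).$$

Let $R_j(v,z)$ be the sum of their squares, and let $R=\sum_jR_j$. With one more variable $\eta$, let $\mathcal F_2$ list $|z|^2-\eta^2$ and the components of $2\eta z$. Their squares add up to $(|z|^2+\eta^2)^2$. Let $\mathcal F$ be the two lists together.

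The problem, in the variables $x=(v,s_0,s,z,\eta)\in X$, is

$$\begin{cases}\min\ f_0=M(|v|^2+s_0^2)-\sum_iv_i-s_0-2\Lambda|\mathcal F|s+\varepsilon\sum_j\gamma_j(v)z_{j0}^2\\ \text{s.t. } f_i=v_i+\varepsilon Q_i(z)\le0,\quad i=1,\dots,d,\\ \phantom{\text{s.t. }} f_{d+1}=s_0+\varepsilon Q_{d+1}(z)\le0,\\ \phantom{\text{s.t. }} s+r\le0,\quad s-r\le0,\quad r\in\mathcal F.\end{cases}\tag{3.1}$$

Choose a rational $\varepsilon>0$ with $\varepsilon|Q_i|\le1/2$ on $X$. Integers $K<M$ and $\Lambda$ will be chosen in this order. All constants below are uniform in $\theta$ and in the $C$-solution $g$. When all $\gamma_j$ vanish, they can be computed from bounds on the coefficients.

The relevant part of the Hessian is the following quadratic form in $z$:

$$\begin{aligned}B_g(v,z)&=\sum_{i=1}^d(1+g_i(v_i))Q_i(z)+Q_{d+1}(z)+\sum_j\gamma_j(v)z_{j0}^2\\&=\sum_j\Big\{w_j\Big([a_{j0}]_j+\sum_{i=1}^dg_i(v_i)[a_{ji}]_j\Big)+\big(G_j(v)-|\Pi_j(v)|^2\big)z_{j0}^2\Big\}.\end{aligned}\tag{3.2}$$

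We write $B_0$ for this form when $g=0$.

*Step 1: lower bounds.* For $v\in V$, induction on $|\alpha|$ gives $|z_{j\alpha}-v^\alpha z_{j0}|\le|\alpha|\sqrt{R_j}$. Hence

$$[a]_j=a(v)z_{j0}+O\big(\sqrt{R_j}\big)\tag{3.3}$$

for each polynomial $a$ of rule $j$. In particular, $|\Pi_j(v)|^2z_{j0}^2=O(R_j)$.

Let $g$ be a $C$-solution. Since $w_j^2\le R_j$, the $j$th summand in (3.2) equals $w_jE_jz_{j0}+G_jz_{j0}^2+O(R_j)$. Moreover,

$$|w_jE_jz_{j0}|\le E_j^2z_{j0}^2/C+Cw_j^2/4\le G_jz_{j0}^2+CR_j/4 .$$

So there is a constant $c_1$ such that

$$B_g\ge-c_1R\quad(v\in V,\ \text{all }z),\qquad B_0\ge-c_1(R+|v|^2)\quad\text{on }X.\tag{3.4}$$

The second inequality follows from (3.3), $a_{j0}(0)=0$ and $\gamma_j\ge 0$, whether or not a $C$-solution exists. Fix $K>\varepsilon c_1$.

*Step 2: proof of (b).* Let $\psi_0$ and $\psi_{d+1}$ be the identity, and take $\psi_1,\dots,\psi_d$ as in (b). To the constraints $s\pm r$ apply $\Lambda y+\kappa_ry^2/2$, with $\kappa_r=K$ on $\mathcal F_1$ and $\kappa_r=M$ on $\mathcal F_2$. With all multipliers equal to $1$, we get

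$$L_\psi=M\big(|v|^2+s_0^2+(|z|^2+\eta^2)^2\big)+s^2\sum_r\kappa_r+\Phi(v,z),\tag{3.5}$$

where

$$\Phi=KR+\varepsilon B_0+\sum_{i=1}^d\int_0^{v_i+\varepsilon Q_i(z)}g_i .$$

The gradient of (3.5) vanishes at $0$.

We differentiate $\Phi$ twice in a direction $(\nu,\zeta)$ of the variables $(v,z)$. The function $KR+\varepsilon B_0$ is a quadratic form in $z$ with $C^2$ coefficients in $v$. It contributes

$$2(KR+\varepsilon B_0)(v,\zeta)+O(|\nu|^2+|z||\nu||\zeta|).$$

The $i$th integral contributes

$$g_i'(f_i)\big(\nu_i+\varepsilon\nabla Q_i(z)^T\zeta\big)^2+2\varepsilon g_i(f_i)Q_i(\zeta)=2\varepsilon g_i(v_i)Q_i(\zeta)+O(|\nu|^2+|z|^2|\zeta|^2).$$

Thus, on $X$, the second derivative of $\Phi$ is at least

$$2(KR+\varepsilon B_g)(v,\zeta)-c_2(|\nu|^2+|z|^2|\zeta|^2),$$

with $c_2$ independent of $M$ and $\Lambda$. The first term is nonnegative by (3.4). The other terms of (3.5) have second derivative at least $2M|\nu|^2+4M|z|^2|\zeta|^2$. Hence $L_\psi$ is convex on $X$ once $M>\max\{K,c_2\}$.

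Finally, choose $\Lambda$ larger than $M|s\pm r|$ on $X$ for all $r$ and $\theta$. Since also $|g_i|\le1/2$, every component of $\psi$ has positive derivative.

*Step 3: proof of (a).* Use the same transformation with $g=0$. By (3.4) and (3.5), $L_\psi>0$ on $X\setminus\{0\}$. This gives the saddle point. As $f_0\ge L_\psi$ on the feasible set, the origin is the unique minimizer. At the origin, every constraint has derivative $-1$ in the direction $v_i=s_0=s=-1$, $(z,\eta)=0$.

*Step 4: proof of (c).* Stationarity in $v$ and $s_0$ gives $\mu_i\psi_i'(0)=\psi_0'(0)$ for $1\le i\le d+1$. Fix $v\in\delta V$. Differentiate $L_\psi/\psi_0'(0)$ twice at $(v,0,0,0,0)$ in a direction $(\zeta,\xi)$ of the variables $(z,\eta)$. In these variables the members of $\mathcal F_1$ are linear forms, and those of $\mathcal F_2$ are quadratic forms. Convexity therefore gives

$$2\varepsilon B_g(v,\zeta)+\beta\sum_j\gamma_j(v)\zeta_{j0}^2+\sum_{r\in\mathcal F_1}\beta_r\,r(v,\zeta)^2+\sum_{r\in\mathcal F_2}\beta_r\,r(\zeta,\xi)\ge0,\tag{3.6}$$

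where the real numbers $\beta,\beta_r$ do not depend on $(\zeta,\xi)$. Taking $\zeta=0$ shows that the coefficient belonging to $|z|^2-\eta^2$ is nonpositive. So for $\xi=0$ the last sum may be dropped.

Suppose that each term of $G_j$ vanishes at $v$. Let $\zeta$ have the entries $w_j=t$ and $z_{j\alpha}=v^\alpha$, with all other entries zero. Every member of $\mathcal F_1$ except $w_j$ vanishes at $(v,\zeta)$. By (3.2) and (3.6),

$$2\varepsilon tE_j(v)+\beta_{w_j}t^2\ge0\quad\text{for all }t\in\mathbb R .$$

Hence $E_j(v)=0$. □

**Remark 3.1** One may delete $s$, $\eta$ and the constraints $s\pm r\le0$, and add $KR+M|z|^4$ to the objective. The same proof gives (a)–(c), and the constraint gradients are now linearly independent everywhere. When all $\gamma_j$ vanish, the objective is quartic, with coefficients quadratic in $\theta$.

## 4 Universality result

A set $A\subseteq[0,1]^k$ is *analytic* if it is the projection of a closed subset of $[0,1]^k\times\mathbb N^{\mathbb N}$. The effective version is defined as follows. Let $\mathcal U$ be a recursively enumerable set of pairs $(\sigma,B)$, where $\sigma$ is a finite string over $\mathbb N$ and $B$ is an open rational box. Call $\sigma$ *forbidden for $\theta$* if $\theta\in B$ for some $(\sigma,B)\in\mathcal U$. The set $A$ is $\Sigma^1_1$ if, for some such $\mathcal U$,

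$$\theta\in A\iff\text{some }\alpha\in\mathbb N^{\mathbb N}\text{ has no initial segment forbidden for }\theta.\tag{4.1}$$

**Theorem 4.1** *Let $A\subseteq[0,1]^k$ be $\Sigma^1_1$.*

*(i) There is a family $(P_\theta)$ of QCQPs such that $(P_\theta)$ is convexifiable on $X$ if and only if $\theta\in A$.*

*(ii) There is a family $(P_\theta)$ with quadratic constraints and a $C^2$ objective such that $(P_\theta)$ is convexifiable on $X$ for $\theta\in A$, and is not locally convexifiable for $\theta\notin A$.*

*In both families the objective is fixed, the coefficients of the constraints are rational affine functions of $\theta$, and every member has property (a) of Theorem 3.1. In (i) the objective is rational.*

*Proof* *Step 1: a linear system.* Consider unknown numbers $t(j,\sigma,r)$, where $j,r\in\mathbb N$ and $\sigma$ is a string. Fix a computable injection $(j,\sigma,r)\mapsto N(j,\sigma,r)$ into $\{4,4^2,\dots\}$. Write $\sigma r$ for $\sigma$ followed by $r$. The equations are

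$$t(j,\emptyset,0)=1/N(j,\emptyset,0),\tag{4.2a}$$
$$t(j,\sigma,r)-t(j,\sigma,r+1)=2t(j,\sigma r,0),\tag{4.2b}$$
$$t(j,\sigma,0)=0\quad\text{if }\sigma\text{ is forbidden for }\theta.\tag{4.2c}$$

Suppose that $\theta\in A$, and take $\alpha$ as in (4.1). Put $t(j,\sigma,r)=2^{-|\sigma|}/N(j,\emptyset,0)$ if $\sigma r'$ is an initial segment of $\alpha$ for some $r'\ge r$, and put $t(j,\sigma,r)=0$ otherwise. This solves (4.2), with $0\le t\le1$. Only finitely many values exceed any given positive number, so $t\to0$ as $N\to\infty$.

Conversely, suppose that for one value of $j$ the equations hold and $t(j,\sigma,r)$ has a finite limit as $N(j,\sigma,r)\to\infty$. Letting $r\to\infty$ in (4.2b) shows that this limit is $0$. Summing (4.2b) then gives

$$t(j,\sigma,0)=2\sum_{r\ge 0}t(j,\sigma r,0).\tag{4.3}$$

Starting from (4.2a), we can therefore extend the empty string indefinitely while keeping $t(j,\sigma,0)\ne0$. By (4.2c), the resulting sequence witnesses $\theta\in A$.

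*Step 2: two functions.* Let $Z=\{0,1,\frac12,\frac13,\dots\}$, and put

$$\rho(y)=\tfrac1{200}y^4\sin^2(\pi/y)\quad(y>0),\qquad\rho(y)=\tfrac1{200}y^2\quad(y\le0).$$

Then $\rho\in C^1$, $\rho^2\in C^2$, $\rho=0$ on $Z$, and $|\rho'|\le1/4$ on $[-2,2]$. For $0<y\le1$, an integer $N$ nearest to $1/y$ satisfies

$$|y-1/N|\le2y^2|N-1/y|\le y^2|\sin(\pi/y)|.$$

Consequently

$$\operatorname{dist}(y,Z)^2\le200\rho(y)\quad\text{on }[-1,1].\tag{4.4}$$

Let $\kappa=1/32$ and $\omega(y)=\max\{0,1-4(y-1)^2\}^2$. For $\theta\in A$, store the solution from Step 1 in the function

$$h(y)=\kappa\sum_{j,\sigma,r}\frac{t(j,\sigma,r)}{N(j,\sigma,r)}\,\omega\big(N(j,\sigma,r)\,y\big).$$

The summands have disjoint supports, $|\omega'|\le8$, and $t\to0$. Hence $h\in C^1$, $h(0)=0$ and $|h'|\le1/4$. Also $h(1/N)=\kappa t/N$ at each index.

*Step 3: the rules.* By Matiyasevich's theorem [16], every recursively enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial. Write each rational box, in a fixed way, as $\{\theta:\ell_1>0,\dots,\ell_{2k}>0\}$ with integer affine functions $\ell_i$. Express the coefficients of the $\ell_i$, and all auxiliary integers, as differences of new positive integer variables.

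This gives integer polynomials $D_1,D_2,D_3$ in $N_1,\dots,N_l$ whose positive integer zeros represent exactly the following data:

- for $D_1$, the numbers $N_1=N(j,\emptyset,0)$;
- for $D_2$, the triples $(N_1,N_2,N_3)=\big(N(j,\sigma,r),\,N(j,\sigma,r+1),\,N(j,\sigma r,0)\big)$;
- for $D_3$, the numbers $N_1=N(j,\sigma,0)$ together with functions $\ell_i(\theta;N_1,\dots,N_l)$ defining a box $B$ with $(\sigma,B)\in\mathcal U$.

In each representation, all coordinates other than the one or three prescribed ones can be taken arbitrarily large.

Let $W=(y_1\cdots y_l)^q$, where $q\ge2$ bounds the degrees of the $D_e$. Then

$$\hat D_e=W\,D_e(1/y_1,\dots,1/y_l),\qquad\hat\ell_i=W\,\ell_i(\theta;1/y_1,\dots,1/y_l)$$

are polynomials in $y$. Each $\hat\ell_i$ is affine in $\theta$ and vanishes at $y=0$.

Use the coordinates $v=(y_1,\dots,y_l,u_1,u_2,u_3,\tau_1,\dots,\tau_{2k})$. Denote the unknown functions attached to $y_i$ and $u_i$ by $\rho_i$ and $h_i$. Those attached to the $\tau_i$ are not used. There are four groups of rules.

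**(R1)** For each $i$, take $\Pi=y_i-y_1$ and $E=\rho_i(y_i)-\rho_1(y_1)$. Likewise take $\Pi=u_i-u_1$ and $E=h_i(u_i)-h_1(u_1)$.

**(R2)** Take $\Pi=(1+y_1)y_2-y_1$, $I=\{1\}$ and $E=\rho_2(y_2)$.

**(R3)** For $e=1,2,3$, take $I=\{1,\dots,l\}$ and $\Pi=(u_1-y_1,\,u_2-y_2,\,u_3-y_3,\,\hat D_e)$. For $e=3$, append to $\Pi$ the components $\hat\ell_i-\tau_i^2$. The expressions $E$ are

$$\begin{aligned}E_1&=W\big(h_1(u_1)-\kappa y_1^2\big),\\E_2&=W\big(y_2y_3h_1(u_1)-y_1y_3h_2(u_2)-2y_1y_2h_3(u_3)\big),\\E_3&=W\tau_1^2\cdots\tau_{2k}^2\,h_1(u_1).\end{aligned}$$

**(R4)** Take $E=\rho_1(y_1)$. For part (i), let $\Pi=y_1-1$. For part (ii), let $\Pi=0$ and $\gamma=\rho(y_1)^2$.

*Step 4: the case $\theta\in A$.* We claim that $\rho_i=\rho$ and $h_i=h$, with the unused functions zero, form a $C$-solution for a constant $C$ independent of $\theta$ and $\alpha$. This is clear for (R1) and (R4).

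For (R2) and (R3), let $v\in V$. Obtain $\bar v$ from $v$ by moving each $y_i$, $i\in I$, to a nearest point $\bar y_i\in Z$, and in (R3) also moving $u_i$ to $\bar y_i$. By (4.4), $|v-\bar v|=O(\sqrt{G(v)})$. Since $E$ and $\Pi$ have uniform Lipschitz constants, it suffices to show that $|E(\bar v)|\le|\Pi(\bar v)|$.

In (R2) we have $\bar y_1/(1+\bar y_1)\in Z$. Therefore $|E|\le|y_2-\bar y_1/(1+\bar y_1)|\le|\Pi|$ at $\bar v$.

In (R3) we have $|E_e|\le W$ at $\bar v$, so we may assume $W>0$. Then $\bar y_i=1/N_i$ with positive integers $N_i$, and there are three cases.

- If $D_e(N_1,\dots,N_l)\ne0$, then $|\Pi|\ge W\ge|E_e|$.
- If $D_e=0$ and $e\le2$, then $E_e=0$ by (4.2a) or (4.2b).
- Let $e=3$ and $D_3=0$. If all $\ell_i>0$, then $E_3=0$ by (4.2c). If some $\ell_i\le0$, then $|\Pi|\ge\tau_i^2\ge|E_3|$.

This proves the claim. Let $(P_\theta)$ be the problem given by Theorem 3.1 with this $C$. It is convexifiable on $X$ for every $\theta\in A$.

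*Step 5: the converse.* Suppose that $(P_\theta)$ is convexified on $\delta X$, with $\delta=1$ in part (i). Theorem 3.1(c) gives $C^1$ functions that vanish at $0$ and obey the rules on $\delta V$. By (R1), on $[-\delta,\delta]$ all $\rho_i$ equal one function $\tilde\rho$, and all $h_i$ equal one function $\tilde h$.

We have $\tilde\rho(1/N)=0$ for every integer $N\ge1/\delta$. In part (i) this follows from (R4) and (R2) by induction. In part (ii) it follows directly from (R4).

Define $t(j,\sigma,r)=N\tilde h(1/N)/\kappa$ for $N=N(j,\sigma,r)\ge1/\delta$. These numbers tend to $\tilde h'(0)/\kappa$ as $N\to\infty$. Choose $0<\delta'\le\delta$ such that $|\hat\ell_i|\le\delta^2$ on $[0,\delta']^l$. By injectivity, there is a $j$ with $N(j,\sigma,r)\ge1/\delta'$ for all $\sigma$ and $r$.

Each equation (4.2) with this $j$ is represented by a zero of the corresponding $D_e$ with all $N_i\ge1/\delta'$. For (4.2c) we use a box containing $\theta$. Put $y_i=1/N_i$ and $u_i=y_i$. Put $\tau_i=\hat\ell_i^{1/2}>0$ if $e=3$, and $\tau=0$ otherwise. This point lies in $\delta V$, and each term of $G$ vanishes there. So $E_e=0$, which is the required equation. By Step 1, $\theta\in A$. □

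The corollaries use the following standard facts [20, 21]. Some $\Sigma^1_1$ subset of $[0,1]^2$ has every analytic subset of $[0,1]$ as a section. Some $\Sigma^1_1$ subset of $[0,1]$ is not Borel. Projections of Borel sets in Polish spaces are analytic. Finally, by a theorem of Kleene, some computable tree of strings has an infinite branch but no hyperarithmetical one.

**Corollary 4.1** *A set $A\subseteq[0,1]$ has the form $\{\theta:(P_\theta)\text{ is convexifiable on }X\}$, for a family of QCQPs whose coefficients are real affine functions of $\theta$, if and only if $A$ is analytic. For some rational affine family this set is not Borel. With a $C^2$ objective and quadratic constraints, every analytic set also arises for local convexifiability.*

*Proof* Apply Theorem 4.1 to the universal set and fix one parameter. For the rational family, apply it to a non-Borel $\Sigma^1_1$ set.

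For necessity, choose $T$ with $f_i(X)\subset(-T,T)$ for all $i$ and $\theta$. Each $\psi_i$ extends from $f_i(X)$ to a $C^2$ function with positive derivative on $[-T,T]$. The triples $(\theta,\psi,\mu)$ satisfying Definition 2.1 form the intersection of an open set and a closed set in $[0,1]\times C^2[-T,T]^{m+1}\times\mathbb R^m$. Its projection is analytic. □

**Corollary 4.2** *For suitable fixed $n$ and $m$, the set of rational QCQPs that are convexifiable on $X$ is $\Sigma^1_1$-complete.*

*Proof* A pair $(\psi,\mu)$ can be described by rapidly converging sequences of rational polynomials (in the $C^2$ norm) and rational vectors. Definition 2.1 is arithmetical in this description, so the set is $\Sigma^1_1$. For hardness, apply Theorem 4.1(i) to $A=\{1/(e+1):e\in S\}$, where $S\subseteq\mathbb N$ is $\Sigma^1_1$-complete. □

**Corollary 4.3** *Some rational QCQP is convexifiable on $X$, but not by any computable, or even hyperarithmetical, transformation. Here a function is given by arbitrarily accurate approximations to its values at rational points.*

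*Proof* Forbid, for every $\theta$, the strings outside Kleene's tree, and take $\theta=0$ in Theorem 4.1(i). Let $\psi$ convexify this problem on $X$. Given an integer bound on the $|\psi_i''|$, difference quotients compute the $\psi_i'$ from $\psi$, and hence the numbers $t$ of Step 5. A nonzero real number can be recognized as nonzero from its approximations. So (4.3) lets us compute an infinite branch from $\psi$. □

**Remark 4.1** Any condition built from semialgebraic functions of the coefficients by countably many limits, suprema and sign tests defines a Borel set. By Corollary 4.1, no such condition characterizes convexifiability on $X$.

A complete theorem of the alternative is also excluded. Suppose that failure were equivalent to the existence of a certificate in a Polish space, such as a measure or a curve, satisfying a Borel condition jointly with the coefficients. Then the property and its negation would both be analytic, and hence Borel by Suslin's theorem [20].

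## 5 Local convexification by smooth transformations

A *counter machine* has finitely many states, including an initial state $q_0$, an accepting state $q_+$ and a rejecting state $q_-$. It stores a positive integer $N$, initially $1$, and halts in $q_\pm$. Every other state $q$ carries one of the following instructions, with $a\in\{2,3\}$:

- *multiplication:* replace $N$ by $aN$ and go to $q'$;
- *test:* if $a$ divides $N$, replace $N$ by $N/a$ and go to $q'$; otherwise go to $q''$.

These machines simulate Turing machines [17]. Thus halting is undecidable, and no decidable set of machines contains all accepting machines and no rejecting one [21].

**Theorem 5.1** *From a counter machine one can compute a rational QCQP, with property (a) of Theorem 3.1, such that the following hold.*

*(i) If the machine accepts after $T$ steps, a polynomial transformation convexifies the problem on $X$. Every polynomial transformation that convexifies it locally has degree greater than $T$.*

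*(ii) If the machine never halts, a real-analytic transformation convexifies the problem on $X$, but no polynomial transformation does so locally.*

*(iii) If the machine rejects, no $C^\infty$ transformation convexifies the problem locally.*

*Proof* Take an unknown function $Y_q$ for every state, and further unknowns $Y_{q,0},\dots,Y_{q,a-1}$ for every test state. All of them are to vanish at $0$. Impose

$$Y_q(t)=\sum_{l=0}^{a-1}t^lY_{q,l}(t^a)\quad\text{for every test state }q,\tag{5.1}$$

$$Y_{\bar q}(t)=\mathbf 1_{\{\bar q=q_0\}}t^5+\sum_{\text{transitions into }\bar q}U(t)\quad\text{for every state }\bar q,\tag{5.2}$$

$$Y_{q_-}(t)=0.\tag{5.3}$$

For a transition out of $q$, the term in (5.2) is

$$U(t)=\begin{cases}Y_q(t^{5a})&\text{for a multiplication},\\Y_{q,0}(t^5)&\text{for a successful test},\\Y_q(t^5)-Y_{q,0}(t^{5a})&\text{for a failed test}.\end{cases}$$

We first solve (5.1) and (5.2) in formal power series. Let $c(q,e)$, $e\ge1$, be the coefficient of $t^e$ in $Y_q$. Equation (5.1) determines the $Y_{q,l}$ by sorting exponents modulo $a$. Equation (5.2) then says that

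$$c(\bar q,\bar e)=\mathbf 1_{\{(\bar q,\bar e)=(q_0,5)\}}+\sum c(q,e).$$

The sum runs over the pairs $(q,e)$ sent to $(\bar q,\bar e)$ by one machine step followed by multiplication by $5$. Since $\bar e\ge5e/3>e$, the coefficients are determined by induction. If $(q_k,N_k)$ is the run of the machine, we obtain

$$Y_q(t)=\sum_{k:\,q_k=q}t^{e_k},\qquad e_k=5^{k+1}N_k .\tag{5.4}$$

Conversely, these series and the corresponding $Y_{q,l}$ solve (5.1) and (5.2). Their coefficients lie in $\{0,1\}$, and their constant terms vanish because $e_k\ge5$. They converge for $|t|<1$, with derivatives bounded by $4$ for $|t|\le1/2$. They satisfy (5.3) exactly when the machine does not reject.

We now write (5.1)–(5.3) as rules. Put $t=v_1/4$, and give each occurrence $Y(t^e)$ of an unknown its own coordinate $v_i$, $i\ge2$.

- For two occurrences $i,i'$ of the same unknown, take $\Pi=v_i-v_{i'}$ and $E=g_i(v_i)-g_{i'}(v_{i'})$.
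- For each equation, let $\Pi$ have the components $v_i-4t^e$ over its occurrences. Let $E$ be the difference of its two sides, with each occurrence replaced by $4g_i(v_i)$.

Apply Theorem 3.1 with $C=d$.

Suppose that the machine does not reject. Put $g_1=0$ and $g_i(y)=Y(y/4)/4$, where $Y$ is the series belonging to occurrence $i$. Then $|g_i'|\le1/4$ on $[-2,2]$. In every rule, $|E|$ is at most the sum of the absolute values of the components of $\Pi$. So $g$ is a $d$-solution, and Theorem 3.1(b) gives a real-analytic convexification on $X$. It is polynomial if the machine accepts.

Now suppose that a $C^\infty$ transformation convexifies the problem on $\delta X$. By Theorem 3.1(c), the functions $Y(t)=4g_i(4t)$ are well defined and satisfy (5.1)–(5.3) for $|t|\le\delta/4$. Their Taylor series satisfy the same equations, and are therefore given by (5.4). Hence the machine does not reject. If the transformation is polynomial, the run is finite and the degree exceeds $e_T>T$. □

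**Corollary 5.1** *Let a class of transformations contain the polynomial ones and be contained in the $C^\infty$ ones. It is undecidable whether a rational QCQP can be convexified locally within this class. Among the rational QCQPs that have a polynomial local convexification, the least degree has no computable upper bound.*

*Proof* A decision procedure would separate accepting from rejecting machines. A degree bound would bound the running time of accepting machines. □

## 6 Convexification under second-order sufficient conditions

The minimizers in Sects. 4 and 5 are degenerate. At a nondegenerate minimizer, [3, 4] guarantee convexification on some neighborhood, and the remaining question is how large it can be.

In the variables $x=(v,z)\in\mathbb R^4\times\mathbb R^3$, fix the constraints

$$\begin{aligned}f_1&=v_1-2z_1^2+z_2^2+z_3^2\le0,\\f_2&=v_2+z_1^2-2z_2^2\le0,\\f_3&=v_3+z_1^2+z_2^2-2z_3^2\le0.\end{aligned}\tag{6.1}$$

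Their gradients are linearly independent everywhere.

**Theorem 6.1** *From a counter machine and a rational $\delta\in(0,1]$ one can compute a rational polynomial $f_0$, convex on $X$, such that the problem with constraints (6.1) has the following properties.*

*(i) The origin is the unique global minimizer, with multiplier $\lambda^*=(1,1,1)$ and $\nabla_x^2L(0,\lambda^*)\succ0$.*

*(ii) If the machine halts, a polynomial transformation convexifies the problem on $X$, with positive definite Hessian throughout $X$.*

*(iii) If the machine runs for at least $T$ steps, every transformation that convexifies the problem on $\delta X$ satisfies $\max_{[0,\delta]}\psi_1''/\psi_1'\ge T$. In particular, there is no such transformation if the machine never halts.*

*Proof* *Step 1: a map of an interval.* Take a copy of $[0,1]$ for each state $q$, and a second copy $q^*$ for each test state. Represent the configuration $(q,N)$ by $t=1/N$ in copy $q$. Define a map $\phi$ as follows.

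For a multiplication state, send $t$ to $t/a$ in copy $q'$. For a test state, send $t$ to $u=2t/(2+t^2)$ in copy $q^*$, so that $1/u=N+1/(2N)$. On copy $q^*$, put

$$\phi(u)=\begin{cases}u/(1-au)\ \text{ in copy }q^*,&0\le u\le1/(a+1),\\2(1/u-l)\ \text{ in copy }q'',&l\le1/u\le l+\frac12,\quad l=1,\dots,a-1,\\2a(1/u-a)\ \text{ in copy }q',&a\le1/u\le a+\frac1{2a}.\end{cases}$$

The first branch repeatedly subtracts $a$ from $1/u$. The others read the remainder of $N$ and recover $1/N$ or $a/N$ from the fractional part.

Place the copies affinely on disjoint rational subintervals of $J=[\delta/2,\delta]$. We obtain a continuous map $\phi:\Omega\to J$, where $\Omega\subseteq J$ is a finite union of disjoint closed intervals on each of which $\phi$ is rational. Let $y_0$ represent $(q_0,1)$, and put $y_{k+1}=\phi(y_k)$. The orbit makes at least one step per machine step, and it leaves $\Omega$ exactly when the machine halts.

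*Step 2: the objective.* To a rational function $\phi_1/\phi_2$ on $[c,c']\subseteq J$, with $\phi_2\ne0$ there, associate the polynomial

$$\big(\phi_2(v_1)v_2-\phi_1(v_1)\big)^2+v_3^2+\big((v_1-c)(c'-v_1)-v_4^2\big)^2 .$$

Let $S_1$ be the product of these polynomials over the pieces of $\phi$. Let $S_2$ and $S_3$ be the polynomials of the identity on $J$ and on $\{y_0\}$. The zeros of each $S_j$ lie in $[-\delta,\delta]^4$, have $v_3=0$, and project onto the corresponding graph in the $(v_1,v_2)$-plane. Since $S_j(0)>0$, we may rescale so that $S_j(0)=2$. Put

$$f_0=M(|v|^2+|z|^4)+\sum_{j=1}^3S_j(v)z_j^2-v_1-v_2-v_3 .$$

As in Step 2 of Theorem 3.1, for large $M$ we have on $X$

$$(\nu,\zeta)^T\nabla^2f_0\,(\nu,\zeta)\ge|\nu|^2+|z|^2|\zeta|^2+2\sum_jS_j(v)\zeta_j^2 .\tag{6.2}$$

The set $X_0=\{x\in X:f_0(x)\le0\}$ shrinks to the origin as $M\to\infty$. So we may also require

$$S_1,S_2,S_3>1\quad\text{and}\quad f_1,f_2<\delta/4\quad\text{on }X_0.\tag{6.3}$$

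A suitable integer $M$ can be found by Tarski's algorithm.

We have $L(x,\lambda^*)=f_0+v_1+v_2+v_3-z_3^2$. By (6.2) and (6.3), its Hessian is positive definite on $X_0$, and it is positive on $X_0\setminus\{0\}$. At a feasible point of $X_0$ it is nonpositive. This proves (i).

*Step 3: proof of (iii).* Let $\psi$ convexify the problem on $\delta X$, and put $g_i=\psi_i'/\psi_i'(0)-1$. Stationarity gives $\mu_i\psi_i'(0)=\psi_0'(0)$. At a point $(v,0)$ with $S_j(v)=0$ we get $\partial^2L_\psi/\partial z_j^2=2\psi_0'(0)F_j(v)$, where

$$F_1=g_2(v_2)-2g_1(v_1),\qquad F_2=g_1(v_1)-2g_2(v_2),\qquad F_3=g_1(v_1)-1 .$$

Thus $F_j\ge0$ on the zeros of $S_j$. This gives $g_1(y_0)\ge1$ and

$$g_1(y_{k+1})\ge2g_2(y_{k+1})\ge4g_1(y_k).$$

Hence $\psi_1'(y_T)\ge4^T\psi_1'(0)$. The mean value theorem for $\log\psi_1'$ yields (iii).

*Step 4: proof of (ii).* Let the orbit end at $y_{T'}\notin\Omega$. Choose smooth functions $\omega_{T'},\dots,\omega_0:\mathbb R\to[0,1]$, in this order, that vanish on $(-\infty,\delta/4]$ and satisfy

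$$\omega_k=1\text{ near }y_k,\qquad\omega_{T'}=0\text{ on }\Omega,\qquad\omega_k\le\omega_{k+1}\circ\phi\text{ on }\Omega\quad(k<T').$$

This is possible because $\Omega$ is closed and $\phi$ is continuous. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $J$ and to $0$ on $(-\infty,\delta/4]$. Put

$$g_1=-\frac\omega2+2\sum_k4^k\omega_k,\qquad g_2=-\frac\omega2+\sum_k4^k\omega_k .$$

Then $g_1,g_2\ge-1/2$, and substitution gives $F_j\ge1/2$ on the zeros of $S_j$.

Let $\psi_i(y)=y+\int_0^yg_i$ for $i=1,2$, and $\psi_3(y)=y$. Let $\psi_0(y)=y+p\chi(y)$ with $\chi(y)=\max\{y,0\}^3$, and take $\mu=\lambda^*$. The gradient of $L_\psi$ vanishes at $0$. Its Hessian is $H_1+pH_2$, where $H_1$ does not depend on $p$ and

$$H_2=\nabla^2(\chi\circ f_0)\succeq\chi'(f_0)\nabla^2f_0\succeq0 .$$

We claim that $\xi^TH_1(x)\xi>0$ whenever $x\in X$, $\xi=(\nu,\zeta)$ is a unit vector and $\xi^TH_2(x)\xi=0$.

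*Case 1: $x\in X_0$.* By (6.3), $H_1(x)=\nabla_x^2L(x,\lambda^*)\succ0$.

*Case 2: $x\notin X_0$.* Then $\chi'(f_0(x))>0$. So (6.2) forces $\nu=0$, $z=0$, and $S_j(v)=0$ whenever $\zeta_j\ne0$. Hence $\xi^TH_1\xi=2\sum_jF_j(v)\zeta_j^2\ge1$.

The pairs $(x,\xi)$ with $\xi^TH_1\xi\le0$ therefore form a compact set on which $\xi^TH_2\xi>0$. It follows that $H_1+pH_2\succ0$ on $X$ for large $p$.

Finally, approximate each $\psi_i''$ uniformly on $f_i(X)$ by a polynomial, and integrate twice with $\psi_i(0)=0$ and $\psi_i'(0)=1$. A close enough approximation preserves monotonicity, stationarity and positive definiteness. □

**Corollary 6.1** *Consider rational polynomial problems with constraints (6.1), an objective convex on $X$, and property (i) of Theorem 6.1.*

*(a) Convexifiability on $X$ is undecidable, whether or not a positive definite Hessian is required.*

*(b) No algorithm approximates $\sup\{\delta\le 1:(P)\text{ is convexifiable on }\delta X\}$ within a constant factor.*

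*(c) For the problems convexifiable on $X$, the infimum of $\max_{[0,1]}\psi_1''/\psi_1'$ over the transformations that convexify them on $X$ has no computable upper bound.*

*Proof* The supremum in (b) equals $1$ for halting machines and is at most the chosen $\delta$ for the others. A bound as in (c) would bound the running time of halting machines. So an algorithm or bound of any of the three kinds would decide halting. □

## 7 Examples

Two examples show how convexity determines the transformation.

**Example 7.1** Consider

$$\min\ v^2-v+w^2+(w^2+z^2)^2-wz\quad\text{s.t. }(1+v)(1+wz)-1\le0 .$$

Take $\psi_0(y)=y$, $\psi_1(y)=\log(1+y)$ near $0$, and $\mu=1$. Then

$$L_\psi=\big[v^2-v+\log(1+v)\big]+\big[w^2+(w^2+z^2)^2+\log(1+wz)-wz\big].$$

The first bracket is convex near $0$. With $r^2=w^2+z^2$, the Hessian of the second has $ww$ entry $2+O(r^2)$, $wz$ entry $O(r^2)$, and $zz$ entry at least $r^2$ near $0$. So the problem is convexified locally.

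For any transformation, $\partial^2L_\psi/\partial z^2=0$ at $(v,0,0)$. Convexity then forces the $wz$ entry to vanish there:

$$\mu(1+v)\psi_1'(v)=\psi_0'(v^2-v).$$

Taking logarithmic derivatives at $0$ gives

$$\frac{\psi_0''(0)}{\psi_0'(0)}+\frac{\psi_1''(0)}{\psi_1'(0)}=-1 .$$

Thus no transformation with convex components works. This excludes all exponentials $e^{py}-1$ with $p>0$ and all shifted powers with exponent $p\ge1$.

**Example 7.2** Apply the construction in the proof of Theorem 5.1 to the single equation $Y(t)=t+Y(t^2)$. It gives a rational QCQP with a real-analytic convexification on $X$. In every real-analytic local convexification, the derivative of one component equals $\sum_{k\ge0}t^{2^k}$, up to affine changes of argument and value. By Hadamard's gap theorem, that component has a natural boundary in the complex plane.

## 8 Conclusions

Under second-order sufficient conditions, saddle points and local convexity are obtained from the same transformations. In general the two properties differ sharply. For QCQPs on a given cube, the existence of a transformation that creates a saddle point is semialgebraic, while convexifiability can define an arbitrary analytic set. Convexifying transformations may all be noncomputable. For polynomial programs, the curvature needed on a prescribed neighborhood has no computable bound, even at nondegenerate minimizers. Any selection rule or parameter bound of the kind sought in [4] must therefore restrict the class of problems or accept a smaller neighborhood than the best possible one.

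Two questions remain open. The first is the decidability of local convexification when the data are polynomial and the transformations are only $C^2$: Theorem 4.1(ii) uses a nonpolynomial objective, and Theorem 5.1 uses $C^\infty$ transformations. The second is whether Theorem 6.1 holds with one or two constraints.

## References

1. Li D.: Zero duality gap for a class of nonconvex optimization problems. J. Optim. Theory Appl. **85**, 309–324 (1995)
2. Xu Z.K.: Local saddle points and convexification for nonconvex optimization problems. J. Optim. Theory Appl. **94**, 739–746 (1997)
3. Li D., Sun X.L.: Local convexification of the Lagrangian function in nonconvex optimization. J. Optim. Theory Appl. **104**, 109–120 (2000)
4. Li T., Wang Y., Liang Z., Pardalos P.M.: Local saddle point and a class of convexification methods for nonconvex optimization problems. J. Glob. Optim. **38**, 405–419 (2007)
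5. Xia Y.: A survey of hidden convex optimization. arXiv:1902.10921 (2019)
6. Rockafellar R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
7. Dolgopolik M.V.: Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems. arXiv:2508.16462 (2025)
8. Rockafellar R.T.: Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Program. **198**, 159–194 (2023)
9. Fenchel W.: Convex Cones, Sets and Functions. Lecture notes, Princeton University (1953)
10. Kannai Y.: Concavifiability and constructions of concave utility functions. J. Math. Econ. **4**, 1–56 (1977)
11. Ahmadi A.A., Olshevsky A., Parrilo P.A., Tsitsiklis J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. **137**, 453–476 (2013)
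12. Ahmadi A.A., Hall G.: On the complexity of detecting convexity over a box. Math. Program. **182**, 429–443 (2020)
13. Zheng R., Sakos I., Varvitsiotis A.: Recognizing signomial convexity is hard. arXiv:2610.01812 (2026)
14. Tarski A.: A Decision Method for Elementary Algebra and Geometry, 2nd edn. University of California Press, Berkeley (1951)
15. Richardson D.: Some undecidable problems involving elementary functions of a real variable. J. Symb. Logic **33**, 514–520 (1968)
16. Matiyasevich Y.V.: Hilbert's Tenth Problem. MIT Press, Cambridge, MA (1993)
17. Minsky M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
18. Denef J., Lipshitz L.: Power series solutions of algebraic differential equations. Math. Ann. **267**, 213–238 (1984)
19. Kurganskyy O., Potapov I., Sancho-Caparrini F.: Reachability problems in low-dimensional iterative maps. Int. J. Found. Comput. Sci. **19**, 935–951 (2008)
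20. Moschovakis Y.N.: Descriptive Set Theory, 2nd edn. American Mathematical Society, Providence (2009)
21. Rogers H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York (1967)
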